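# When Is a Polar Step Optimal? Sign Selectors and an Elementary Proof of the Zonoid Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu proved that a scaled polar factor of the gradient minimizes the Random-Radius Isotropic Curvature Model exactly when the positive polar factor lies in an explicit zonoid. The difficult step is to obtain a measurable choice of slopes from optimality. Earlier proofs take it from an interchange theorem for subdifferentials or from compactness of a set of attainable moments. We construct it directly: it is a constant plus a multiple of the sign of one quadratic form. The resulting proof uses a maximum over a finite-dimensional sphere and dominated convergence, and it tests optimality along a single line. It also removes the growth and moment hypotheses of the original theorem. We add the sharp constant in Xu's spectral-capacity bound and a short proof of the companion minimax theorems.

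## 1 Introduction

The Muon optimizer [3] updates a weight matrix along an approximation to the polar factor $P$ of its momentum-averaged gradient $G=PS$. This is the steepest-descent update for the operator norm [2]. Su [7] sought an explanation in terms of curvature instead. In his Isotropic Curvature Model, an update $Q$ pays a convex cost $H$ for the distance by which it displaces a uniformly random unit input $\zeta$. He showed that a suitable kink of $H$ at $c$ makes $cP$ optimal.

Xu [8] gave the input an independent random length $R$. The resulting Random-Radius Isotropic Curvature Model (RR-ICM) has the objective

$$
J_R(Q;G)=-\langle G,Q\rangle+\mathbb E\,H(R\|Q\zeta\|_2). \tag{1}
$$

The main theorem of that paper [8, Theorem 1] identifies a set of subgradient responses, the *Polar-Factor Admissibility Set*, with $b_cI_n+w_c\mathcal K_n$. It also states that $cP$ is optimal exactly when $S$ belongs to this set. Here $b_c$ and $w_c$ are explicit scalars, and $\mathcal K_n$ is the spherical zonoid

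$$
\mathcal K_n=\bigl\{\mathbb E[a(\zeta)\zeta\zeta^\top]\;:\;a:\mathbb S^{n-1}\to[0,1]\text{ measurable}\bigr\}. \tag{2}
$$

Xu's proof applies a subdifferential chain rule, verifies the hypotheses of the Rockafellar–Wets interchange theorem [5], and averages the resulting selector over the radius. The closest later work is that of Zeng [9, Section 2], who gives a more direct argument for $R\equiv1$. Zeng computes the directional derivatives at $cP$ and projects $G$ onto the set of attainable moments. The projection requires that set to be closed, a fact usually proved by weak-\* compactness in $L^\infty$. In both arguments the selector comes from a general existence theorem.

> **Question: Constructing the selector.** Can the function $a$ be written down directly, so that the full criterion follows from calculus?

It can. Maximizing the ratio $\langle T,X\rangle/\mathbb E|\zeta^\top X\zeta|$ shows that every symmetric matrix $T$ has the form

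$$
T=\lambda\,\mathbb E\bigl[\operatorname{sgn}(\zeta^\top Y\zeta)\,\zeta\zeta^\top\bigr],\qquad \lambda\ge0,\quad Y\neq0 .
$$

Apply this to $S$ minus the center of the zonoid. If $\lambda\le w_c/2$, the formula exhibits $S$ as a point of the zonoid. If $\lambda>w_c/2$, then $PY$ is a descent direction at $cP$.

Sign representations of this kind are classical. They are the extremal solutions in the $L$-problem of moments of Akhiezer and Krein [1], [4, Chapter IX]. Geometrically, they express the fact that the gradient of a support function is a boundary point of its convex body [6, Section 1.7]. We prove the case we need in a few lines. Our contribution is to use it in place of the existence theorems above.

**Contributions.**

1. **An elementary proof of the zonoid criterion.** One cycle of three implications gives both assertions of [8, Theorem 1]. It uses no subdifferential calculus, measurable selection theorem, weak compactness, separation, or projection.
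2. **Fewer hypotheses and a sharp bound.** The growth condition on $H$ and the moment condition on $R$ are not needed. The spectral-capacity bound of [8] improves by the factor $2/\pi$, which is optimal.
3. **A shorter minimax argument.** We recover [8, Theorems 2 and 3] without computing the subdifferential of the operator norm.

**Organization.** Section 2 locates the difficulty and fixes the assumptions. Sections 3 and 4 state the results for the averaged and minimax models. Section 5 contains all proofs, and Section 6 discusses the scope of the method.

## 2 The Random-Radius Model

### 2.1 Why the Selector Is the Difficulty

Take $R\equiv1$, $H(t)=(t-1)_+$ and $c=1$. If $P$ is optimal, then perturbing it along $PX$ gives

$$
\langle S,X\rangle\le\mathbb E(\zeta^\top X\zeta)_+\qquad\text{for every symmetric }X .
$$

The theorem asserts that these inequalities have a common witness, namely one function $0\le a\le1$ with $S=\mathbb E[a(\zeta)\zeta\zeta^\top]$. A separation argument only places $S$ in the closure of $\mathcal K_n$. It yields approximate witnesses, which need not have a pointwise convergent subsequence.

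We avoid taking a limit of functions. After centering the inequalities, we choose the matrix $X$ for which the inequality is tightest and read $a$ from that matrix.

### 2.2 Formulation and Assumptions

Let $m\ge n\ge1$. We write $\mathrm{Sym}_n$ for the real symmetric $n\times n$ matrices and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The variable $Q$ in (1) ranges over $\mathbb R^{m\times n}$.

**Standing assumptions.** We use those of [8, Section 2.2].

- The profile $H:[0,\infty)\to\mathbb R$ is convex and nondecreasing.
- The direction $\zeta$ is uniform on $\mathbb S^{n-1}$, so $\mathbb E[\zeta\zeta^\top]=I_n/n$. The radius $R\ge0$ is independent of $\zeta$.
- The effective profile $\overline H_R(t)=\mathbb E\,H(tR)$ is finite for every $t\ge0$.
- The gradient has full column rank, and $G=PS$ with $P^\top P=I_n$ and $S\succ0$.

The objective is finite, since $H(0)\le H(R\|Q\zeta\|_2)\le H(R\|Q\|_{\rm op})$.

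For $t>0$, let $H_-(t)$ and $H_+(t)$ be the one-sided derivatives of $H$. Thus $\partial H(t)=[H_-(t),H_+(t)]$. The jump $\Delta H=H_+-H_-$ vanishes outside a countable set of kinks. As in [8], an integrand with a factor $R$ is read as zero on $\{R=0\}$.

## 3 The Zonoid Criterion

### 3.1 From Exact Optimality to a Sign Selector

Fix $c>0$. Call a measurable function $\eta(R,\zeta)$ a *selector* if $\eta\in\partial H(cR)$ almost surely on $\{R>0\}$. Xu's admissibility set is

$$
A(J_R,cP)=\bigl\{\mathbb E[R\,\eta\,\zeta\zeta^\top]:\eta\text{ is a selector}\bigr\},
$$

and the two coefficients are

$$
b_c=\frac1n\,\mathbb E[RH_-(cR)],\qquad
w_c=\sum_{r>0:\ \Delta H(cr)>0}\mathbb P(R=r)\,r\,\Delta H(cr).
$$

**Theorem 1 (Zonoid criterion).** *Under the standing assumptions, $b_c$ and $w_c$ are finite, and the following are equivalent for every $M\in\mathrm{Sym}_n$:*

- *(i) $M\in b_cI_n+w_c\mathcal K_n$;*
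- *(ii) $M\in A(J_R,cP)$;*
- *(iii) $cP$ is a global minimizer of $J_R(\,\cdot\,;PM)$.*

*In particular, $A(J_R,cP)=b_cI_n+w_c\mathcal K_n$, and*

$$
cP\in\operatorname*{arg\,min}_Q J_R(Q;G)\iff S\in b_cI_n+w_c\mathcal K_n .
$$

**Recovery of the original statement.** The last two assertions are the conclusions of [8, Theorem 1]. That theorem also assumes $H_+(t)\le C_H(1+t^{p-1})$ and $\mathbb E R^p<\infty$ for some $p\ge1$. Theorem 1 needs neither condition. For example, it covers $H(t)=e^t$ with Gaussian inputs.

### 3.2 Sharp Spectral Capacity and Atomless Rigidity

Following [8], put $\kappa_c=w_c/n$.

**Corollary 2 (Sharp spectral-capacity bound).** *If $cP$ minimizes $J_R(\,\cdot\,;G)$, then*

$$
b_cI_n\preceq S\preceq(b_c+\kappa_c)I_n,
\qquad
\lambda_{\max}(S)-\lambda_{\min}(S)\le\frac2\pi\,\kappa_c .
$$

*In particular, $S=b_cI_n$ if the law of $R$ is atomless. Whenever $n\ge2$ and $w_c>0$, the second bound is attained by some full-rank gradient for which $cP$ is optimal.*

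The first bound and the atomless case are due to Xu, who proves the second bound with constant $1$. For estimates that depend on the whole spectrum, see [9].

## 4 The Minimax Model

Xu's minimax model charges for the worst probability law $\nu$ on $\mathbb S^{n-1}$:

$$
J_R^{\rm M}(Q;G)=-\langle G,Q\rangle+\Phi_R^{\rm M}(Q),
\qquad
\Phi_R^{\rm M}(Q)=\sup_\nu\,\mathbb E_{\zeta\sim\nu}\overline H_R(\|Q\zeta\|_2).
$$

Its admissibility set $A(J_R^{\rm M},cP)$ consists of the $M\in\mathrm{Sym}_n$ with $PM\in\partial\Phi_R^{\rm M}(cP)$. By the definition of a subgradient, this condition says that $cP$ minimizes $J_R^{\rm M}(\,\cdot\,;PM)$.

**Theorem 3 (Trace matching; [8, Theorems 2 and 3]).** *For every $c>0$,*

$$
\begin{aligned}
A(J_R^{\rm M},cP)&=\{M\succeq0:\operatorname{tr}M\in\partial\overline H_R(c)\}\\
&=\{\alpha W:\alpha\in\partial\overline H_R(c),\ W\succeq0,\ \operatorname{tr}W=1\}.
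\end{aligned}
$$

*The global minimizers of $J_R^{\rm M}(\,\cdot\,;G)$ are exactly the matrices $tP$ for which $t$ minimizes $\overline H_R(t)-t\|G\|_*$ on $[0,\infty)$. Hence $cP$ is optimal exactly when $\|G\|_*\in\partial\overline H_R(c)$, and every nonzero minimizer $Q^\star$ satisfies $Q^\star/\|Q^\star\|_{\rm op}=P$.*

## 5 Proofs

### 5.1 Proofs for Section 3.1

For $X\in\mathrm{Sym}_n$, write $q_X=\zeta^\top X\zeta=\langle\zeta\zeta^\top,X\rangle$. If $X\ne0$, the zeros of the nonzero polynomial $x^\top Xx$ form a Lebesgue-null cone. Hence $q_X\ne0$ almost surely.

**Lemma 4 (Sign representation).** *For every $T\in\mathrm{Sym}_n$ there are $\lambda\ge0$ and $Y\in\mathrm{Sym}_n$ with $\|Y\|_F=1$ such that*

$$
T=\lambda\,\mathbb E[\operatorname{sgn}(q_Y)\,\zeta\zeta^\top].
$$

*Proof.* The ratio $\langle T,X\rangle/\mathbb E|q_X|$ is continuous and odd on the unit sphere of $\mathrm{Sym}_n$. It therefore attains a maximum $\lambda\ge0$ at some $Y$. By homogeneity, the function

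$$
F(X)=\lambda\,\mathbb E|q_X|-\langle T,X\rangle
$$

is nonnegative on $\mathrm{Sym}_n$ and vanishes at $Y$.

Fix $X\in\mathrm{Sym}_n$. Almost surely $q_Y\ne0$, so $s\mapsto|q_Y+sq_X|$ is differentiable at $0$. Its difference quotients are bounded in absolute value by $|q_X|$. Dominated convergence and minimality at $Y$ give

$$
0=\frac{d}{ds}F(Y+sX)\Big|_{s=0}
=\bigl\langle\lambda\,\mathbb E[\operatorname{sgn}(q_Y)\zeta\zeta^\top]-T,\;X\bigr\rangle .
$$

Since $X\in\mathrm{Sym}_n$ was arbitrary, the lemma follows. ∎

In the next proof, the selector in the first implication is the one used in [8]. The derivative in the last implication is a random-radius version of the calculation in [9, Section 2].

*Proof of Theorem 1.* Put

$$
\ell_\pm=RH_\pm(cR),\qquad L=\frac{H(2cR)-H(cR)}{c}.
$$

For each value of $R$, including $0$, the numbers $\ell_\pm$ are the one-sided derivatives at $c$ of the convex nondecreasing function $s\mapsto H(sR)$. Monotonicity of its chord slopes gives

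$$
0\le\ell_-\le\ell_+\le L,\qquad |H(sR)-H(cR)|\le L\,|s-c|\quad(0\le s\le2c). \tag{3}
$$

The variable $L$ is integrable because $\overline H_R$ is finite. Hence so are $\ell_\pm$, and so is $R\eta\in[\ell_-,\ell_+]$ for every selector $\eta$. Since $H$ has only countably many kinks,

$$
\mathbb E\,\ell_-=nb_c,\qquad \mathbb E[\ell_+-\ell_-]=w_c. \tag{4}
$$

In particular, both coefficients are finite.

*(i) ⇒ (ii).* Let $M=b_cI_n+w_c\mathbb E[a(\zeta)\zeta\zeta^\top]$ with $0\le a\le1$. Then $\eta=H_-(cR)+a(\zeta)\Delta H(cR)$ is a selector. By (4) and independence, $\mathbb E[R\eta\,\zeta\zeta^\top]=M$.

*(ii) ⇒ (iii).* Let $M=\mathbb E[R\eta\,\zeta\zeta^\top]$ for a selector $\eta$. Since $R\eta\ge0$ and $\|P\zeta\|_2=1$, the subgradient and Cauchy–Schwarz inequalities give, for every $Q$,

$$
H(R\|Q\zeta\|_2)-H(cR)\;\ge\;R\eta\,(\|Q\zeta\|_2-c)\;\ge\;R\eta\,\langle P\zeta,(Q-cP)\zeta\rangle .
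$$

The right side has expectation $\langle PM,Q-cP\rangle$. Thus $J_R(Q;PM)\ge J_R(cP;PM)$.

*(iii) ⇒ (i).* Let $\mu=nb_c+w_c/2$, so that $\mathbb E\,\ell_\pm=\mu\pm w_c/2$. Apply Lemma 4 to $T=M-\mu I_n/n$, and write $q=q_Y$. Then

$$
M=\mathbb E\bigl[(\mu+\lambda\operatorname{sgn}q)\,\zeta\zeta^\top\bigr]
=b_cI_n+\mathbb E\Bigl[\Bigl(\frac{w_c}2+\lambda\operatorname{sgn}q\Bigr)\zeta\zeta^\top\Bigr]. \tag{5}
$$

It suffices to show that $\lambda\le w_c/2$. The last weight in (5) then lies in $[0,w_c]$, which gives (i), also when $w_c=0$.

For $0\le t\le c$, let $Q_t=cP+tPY$ and $\rho_t=\|Q_t\zeta\|_2=\|c\zeta+tY\zeta\|_2$. We have $|\rho_t-c|\le t$, and $(\rho_t-c)/t\to q$ as $t\downarrow0$. Hence the quotient

$$
\frac{H(\rho_tR)-H(cR)}t
$$

tends to $\ell_+q$ where $q>0$ and to $\ell_-q$ where $q<0$. By (3), its absolute value is at most $L$. By dominated convergence and independence, its expectation tends to $\mu\,\mathbb Eq+\frac{w_c}2\mathbb E|q|$.

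For the linear term, (5) gives $\langle PM,PY\rangle=\langle M,Y\rangle=\mu\,\mathbb Eq+\lambda\,\mathbb E|q|$. Subtracting,

$$
\lim_{t\downarrow0}\frac{J_R(Q_t;PM)-J_R(cP;PM)}t=\Bigl(\frac{w_c}2-\lambda\Bigr)\mathbb E|q|. \tag{6}
$$

The left side is nonnegative by (iii), and $\mathbb E|q|>0$. Therefore $\lambda\le w_c/2$. ∎

### 5.2 Proofs for Section 3.2

*Proof of Corollary 2.* By Theorem 1, $S=b_cI_n+w_c\mathbb E[a(\zeta)\zeta\zeta^\top]$ with $0\le a\le1$. The first bound follows from $\mathbb E[\zeta\zeta^\top]=I_n/n$. For an atomless radius, every term of $w_c$ vanishes, so $S=b_cI_n$.

The second bound is trivial for $n=1$. For $n\ge2$, choose orthonormal eigenvectors $u,v$ for the largest and smallest eigenvalues of $S$. By rotation invariance,

$$
\lambda_{\max}(S)-\lambda_{\min}(S)
=w_c\,\mathbb E\bigl[a(\zeta)\bigl((u^\top\zeta)^2-(v^\top\zeta)^2\bigr)\bigr]
\le w_c\,\mathbb E(\zeta_1^2-\zeta_2^2)_+ .
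$$

Write $(\zeta_1,\zeta_2)=r(\cos\theta,\sin\theta)$. The angle is uniform and independent of $r$, so

$$
\mathbb E(\zeta_1^2-\zeta_2^2)_+=\mathbb E[r^2]\;\mathbb E(\cos2\theta)_+=\frac2n\cdot\frac1\pi .
$$

For sharpness, let $w_c>0$ and define $S$ by taking $a=\mathbf 1\{\zeta_1^2>\zeta_2^2\}$. Then $S\succ0$, because this event has positive probability and hyperplanes are null. Theorem 1 makes $cP$ optimal for $G=PS$. Finally, $\lambda_{\max}(S)-\lambda_{\min}(S)\ge S_{11}-S_{22}=2\kappa_c/\pi$. ∎

### 5.3 Proofs for Section 4

Identity (7) below restates Xu's polar-domination argument. Combined with one family of test matrices, it also determines the admissibility set.

*Proof of Theorem 3.* Since $\overline H_R$ is nondecreasing, a point mass at a top right singular vector of $Q$ is a worst law. Thus $\Phi_R^{\rm M}(Q)=\overline H_R(\|Q\|_{\rm op})$.

Let $M$ be admissible and let $v$ be a unit vector. The matrix $Q=cP(I_n-vv^\top)$ has operator norm at most $c$, so

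$$
0\le J_R^{\rm M}(Q;PM)-J_R^{\rm M}(cP;PM)\le c\,v^\top Mv .
$$

Hence every admissible $M$ is positive semidefinite.

Now let $M=\sum_i\sigma_iv_iv_i^\top\succeq0$, where $(v_i)$ is an orthonormal basis. Put $\psi(t)=\overline H_R(t)-t\operatorname{tr}M$. For any $Q$, with $t=\|Q\|_{\rm op}$,

$$
J_R^{\rm M}(Q;PM)=\psi(t)+\sum_i\sigma_i\bigl(t-\langle Pv_i,Qv_i\rangle\bigr). \tag{7}
$$

By Cauchy–Schwarz, each bracket is nonnegative and vanishes exactly when $Qv_i=tPv_i$. In particular, the sum vanishes on the whole ray $\{sP:s\ge0\}$. So $Q$ is a minimizer if and only if $t$ minimizes $\psi$ and the sum is zero.

For $Q=cP$, this condition reads $\operatorname{tr}M\in\partial\overline H_R(c)$, which proves the first description of the admissibility set. The second follows by factoring out the trace, since $\partial\overline H_R(c)\subseteq[0,\infty)$.

For $M=S$, every $\sigma_i$ is positive, so the sum is zero only when $Q=tP$. As $\operatorname{tr}S=\|G\|_*$, the remaining assertions follow. ∎

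## 6 Discussion and Conclusion

The proof of Theorem 1 uses one pair $(\lambda,Y)$ for both outcomes. When $\lambda\le w_c/2$, formula (5) gives a weight that certifies optimality and is constant on each side of a quadratic cone. When $\lambda>w_c/2$, formula (6) gives a direction of strict descent. The weight depends only on $\zeta$ from the start, so no selector has to be averaged over the radius.

Closedness of $\mathcal K_n$, which the projection argument needs as an input, is here a consequence. For the hinge example of Section 2.1 we have $b_c=0$ and $w_c=1$. Theorem 1 then identifies $\mathcal K_n$ with the set defined by (iii), which is a system of non-strict affine inequalities in $M$.

**Scope and future directions.** The matrix $Y$ solves a finite-dimensional maximization problem, and we do not give it in closed form. Lemma 4 also uses the fact that the directional law assigns no mass to quadratic cones. This always holds in the RR-ICM, whatever the law of $R$. It can fail for other directional laws, such as the empirical law of a finite batch. Extending the method to those laws would require a separate choice of the weight on $\{q_Y=0\}$.
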